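# Fair $k$-Center Clustering in Parallel: Conditional Limits in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center clustering, each of $n$ points carries up to $\Delta$ colors, and every cluster must contain every color in a prescribed proportion. In doubling metrics, five MapReduce rounds suffice for a $(3+\varepsilon)$-approximation with small additive violation, provided that one machine can solve a linear program whose size grows with $k$ and with the number of color combinations. We show that, under standard conjectures, this step cannot be distributed.

Assume the one-versus-two cycles conjecture, and allow $o(\log n)$ rounds and constant additive violation. For fixed $k\ge2$, fixed doubling dimension and local memory $n^\gamma$ with $0<\gamma<1$, the approximation threshold is exactly $k$. The lower bound holds on the line with $\Delta=2$. For unbounded $k$ and two colors in $\mathbb R^d$, $d\ge3$, local memory $k^{\gamma}$ with $\gamma<1-1/d$ forces a ratio polynomial in $k$.

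Assume instead that $\mathrm P\not\subseteq\mathrm{polyL}$, and consider deterministic polylogarithmic parallel time. For fixed $k$ and $\Delta=3$, the threshold is again $k$. For unbounded $k$, ratio $2^{\log^{1-\delta}n}$ is impossible in the plane with two ternary attributes, even with violation $n^{1-\delta}$. With a single attribute, ratio 4 is attainable with violation 1.

## 1 INTRODUCTION

The $k$-center problem asks for $k$ centers in a set of points, and for an assignment of points to centers that minimizes the largest assigned distance. When points describe people, one may also require each protected group to be properly represented in each cluster. Chierichetti et al. [7] introduced this requirement, and Bera et al. [2] extended it to overlapping groups, modeled by giving several colors to a point.

The algorithms for the general problem compute the assignment by linear programming. Ceccarello, Pietracaprina and Pucci [6] showed that in doubling metrics the program can be solved on a small coreset. They obtain ratio $3+\varepsilon$ and additive violation $4\Delta+3$, where $\Delta$ is the largest number of colors of a point. Their MapReduce algorithm builds the coreset and assigns the points in parallel. In between, a single machine distributes the coreset weights among the centers. Its memory bound is at least proportional to $k|C_S|$, where $C_S$ is the family of color combinations in the input $S$.

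Without fairness there is no such bottleneck. In fixed Euclidean dimension, ratio $2+\varepsilon$ is attainable for all $k$ in constantly many rounds, with local memory $n^\gamma$ for any $\gamma>0$ [9]. We ask whether the weight distribution step can be parallelized as well, possibly at the price of a larger constant ratio.

### 1.1 Our contribution

Let $n=|S|$. Our MapReduce lower bounds assume the one-versus-two cycles conjecture. They apply to $o(\log n)$ rounds and any constant additive violation.

- **Many colors.** Fix $k\ge2$, the doubling dimension and $\gamma\in(0,1)$. With local memory $O(n^\gamma)$, ratio $k+\varepsilon$ is attainable in $O(1)$ rounds without violation. No fixed ratio below $k$ is attainable, even on the line with $\Delta=2$. Hence, for $k\ge4$, the dependence on $|C_S|$ in [6] cannot be removed. (Theorems 5.2 and 5.3.)
- **Many centers.** For red and blue points in $\mathbb R^d$, $d\ge3$, ratio $k^c$ is unattainable with local memory $O(k^\gamma)$ whenever $c+\gamma d/(d-1)<1$. Hence no exponent of $k$ below 1 suffices in all fixed dimensions. (Theorem 5.4.)
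- **Parallel time.** Unless $\mathrm P\subseteq\mathrm{polyL}$, deterministic polylogarithmic time yields no ratio below $k$ for fixed $k\geq2$, on the line with $\Delta=3$. Nor does it yield ratio $2^{\log^{1-\delta}n}$ for unbounded $k$, in the plane with six colors and $\Delta=2$. Both bounds tolerate violation $n^{1-\delta}$. The first is tight, and the second fails for $\Delta=1$. (Theorems 6.2 and 6.3.)

The main idea is that low-dimensional instances can contain *wires*: chains of balanced clusters that pass a surplus of colors from one end to the other. Multiplying the radius by $\rho$ multiplies the capacity of a wire by only $O(\rho)$. An approximate clustering must therefore still solve a system of linear equations, with relaxed bounds on the variables.

All our lower bounds are conditional. They use exact target proportions and additive violations, and do not cover a constant multiplicative slack in the proportions. We do not know whether the exponent $1-1/d$ is tight.

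**Structure of the paper.** Section 2 reviews earlier work, and Section 3 gives definitions. Section 4 encodes linear systems as clustering instances. Sections 5 and 6 treat MapReduce and parallel time, respectively.

## 2 RELATED WORK

Bercea et al. [4] and Bera et al. [2] obtained constant ratios with small additive violations by rounding linear programs. Bera et al. [3] gave a two-round MapReduce 9-approximation, and [6] improved the ratio in doubling metrics. Both solve a linear program on one machine. Known lower bounds concern other resources, such as the NP-hardness of exactly fair assignment [4] and space in sliding windows [8]. We know of no earlier lower bound on rounds or parallel time for the bicriteria guarantee of [2, 6], which is achievable in polynomial time.

Yaroslavtsev and Vadapalli [19] used the cycle conjecture for single-linkage clustering. The sampling and contraction scheme in Theorem 5.3 follows Behnezhad et al. [1]. The drawing in Theorem 5.4 uses randomized dimension-order routing, as in [18]. Encoding linear equations by flows of two commodities goes back to Itai [14]. Our encoding is geometric and must withstand a large increase of the radius.

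Kalai, Raz and Regev [15] proved that approximating linear programs over a fixed polytope is P-hard under quasi-polynomial reductions. Lemma 6.1 is a tool in this tradition, using low-degree extensions as in [5, 10]. We claim no novelty for it, and prove it because we need a particular sparse, integral form with two-sided bounds.

## 3 PRELIMINARIES

The input is a collection $S$ of $n$ points of a metric space, each with between 1 and $\Delta$ colors from a set $\Gamma$. Let $S_\ell$ be the set of points having color $\ell$. The doubling dimension of $S$ is the least $D$ such that every ball of $S$ is covered by $2^D$ balls of half the radius.

A *$k$-clustering* assigns each point to one of at most $k$ centers from $S$. Its *radius* is the largest assigned distance. Given bounds $\beta_\ell\le\alpha_\ell$, it has *violation $\lambda$* if every cluster $X$ satisfies
$$\beta_\ell|X|-\lambda\le|X\cap S_\ell|\le\alpha_\ell|X|+\lambda\qquad\forall\ell\in\Gamma .$$
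A set $X$ is *fair* if this holds with $\lambda=0$. Let $OPT$ be the least radius of a $k$-clustering into fair sets. Disjoint unions of fair sets are fair, so $OPT$ is finite exactly when $S$ is fair. A *$(\rho,\lambda)$-algorithm* returns, whenever $OPT$ is finite, a $k$-clustering with radius at most $\rho\cdot OPT$ and violation $\lambda$.

Our instances have coincident points. This is only a convenience, since moving each point by at most $\eta$ changes every radius by at most $2\eta$.

### 3.1 Parallel models of computation

In MapReduce (or MPC), polynomially many machines work in synchronous rounds. The local memory bounds what a machine stores, sends and receives in a round. The input is a polynomially long list of records of $O(1)$ words, describing points, point–color pairs and bounds. Sorting, prefix sums and broadcasting take $O(1)$ rounds when the local memory is a fixed positive power of the data size [13]. Our MapReduce lower bounds allow randomized clustering algorithms that fail with probability at most $1/n$.

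**Cycle conjecture** (see [1, 19]). For every $\gamma<1$, no algorithm with local memory $O(\nu^\gamma)$ distinguishes one cycle on $\nu$ vertices from two cycles on $\nu/2$ vertices, with probability $2/3$, in $o(\log\nu)$ rounds.

By *polylogarithmic time* we mean deterministic PRAM time $\log^{O(1)}n$ with up to $2^{\log^{O(1)}n}$ processors. Such a computation can be simulated in polylogarithmic space [12]. The class of problems decidable in polylogarithmic space is $\mathrm{polyL}$. The assumption $\mathrm P\not\subseteq\mathrm{polyL}$ is the quasi-polynomial strengthening of $\mathrm P\ne\mathrm{NC}$.

## 4 FROM LINEAR SYSTEMS TO FAIR CLUSTERING

A *system* $(A,b,u)$ consists of a matrix $A\in\{-1,0,1\}^{m\times N}$ with nonzero columns $A_1,\dots,A_N$, a vector $b\in\mathbb Z^m$ and an integer $u\ge1$. A *solution* is an integer vector $x$ with $Ax=b$ and $\|x\|_\infty\le u$. We first turn networks into clustering instances, and then lay out a system as a network on the line and in the plane.

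### 4.1 Networks

Fix a finite set $E$. The colors are $e^+$ and $e^-$ for $e\in E$, and a neutral color $\bot$. A *type* is a nonzero vector $a\in\{-1,0,1\}^E$. A point of type $a$ has color $e^+$ when $a_e=1$ and color $e^-$ when $a_e=-1$. The *charge* of a set $X$ is the vector with entries
$$\chi(X)_e=|X\cap S_{e^+}|-|X\cap S_{e^-}|.$$

A *network* has $k$ locations called *hubs*, together with arcs and supplies. An *arc* $f$ goes from one hub to another. It has a type $a_f$, an integer capacity $u_f\ge1$, and a location within distance 1 of both hubs. A *supply* is a type attached to a hub and located within distance 1 of it. All supplies must sum to zero.

Given numbers $x_f$, the *imbalance* at a hub $v$ is
$$\sum_{\text{supplies }a\text{ at }v}a+\sum_{f\text{ into }v}x_fa_f-\sum_{f\text{ out of }v}x_fa_f .$$
A *flow* is a choice of integers $|x_f|\le u_f$ that makes every imbalance zero.

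For an integer $M\ge1$, define
$$\mu_{v,e}=M\Big(\sum_{f\text{ incident to }v}u_f|(a_f)_e|+\sum_{\text{supplies }a\text{ at }v}|a_e|\Big),\qquad L=1+\max_{v,e}\mu_{v,e}.$$
The instance associated with the network contains the following points.

1. At each arc $f$, there are $2Mu_f$ points of type $a_f$ and $2Mu_f$ points of type $-a_f$.
2. At each supply $a$, there are $2M$ points of type $a$.
3. At each hub $v$ and for each $e$, there are $L-\mu_{v,e}$ points with colors $\{e^+,e^-\}$.
4. Let $n_v$ count half the points of each arc incident to $v$, plus the points created for $v$ in items 2 and 3. With $B=\max_vn_v$, hub $v$ also holds $B-n_v$ points of color $\bot$.

The points of items 3 and 4 have zero charge. We set $\alpha_\ell=\beta_\ell=L/B$ for all signed colors and leave $\bot$ unconstrained. Note that $n=kB\le Mn_0$, where $n_0$ is independent of $M$ and polynomial in $k$, $|E|$, the total capacity and the number of supplies.

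**LEMMA 4.1.** *The instance has the following properties.*

1. *$OPT$ is finite, and $OPT\le1$ if the network has a flow.*
2. *In a clustering with violation $\lambda$, every cluster $X$ has $\|\chi(X)\|_\infty\le2\lambda$.*
3. *If every type has exactly one entry $1$ and one entry $-1$, then every point has exactly one plus color and one minus color, and $L/B=1/|E|$.*

PROOF. The colors $e^+$ and $e^-$ together occur $2kL$ times in $S$, and $\chi(S)=0$. So each occurs $kL$ times among $kB$ points, and $S$ is fair.

Given a flow, open a center at each hub, which item 3 makes possible. Assign to it the points created for that hub in items 2–4. From each arc $f$, assign $M(u_f+x_f)$ points of type $a_f$ and $M(u_f-x_f)$ points of type $-a_f$ to the head, and the others to the tail. Each cluster has $B$ points. Its charge is $2M$ times the imbalance at its hub, hence zero. The colors $e^+$ and $e^-$ together occur $2L$ times in it, so each occurs $L$ times. This proves (1).

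Property (2) holds because $e^+$ and $e^-$ have the same target proportion. Under the hypothesis of (3), the points of items 1 and 2 counted in $n_v$ number $\sum_e\mu_{v,e}$. Thus $n_v=|E|L$ for every $v$, and there are no neutral points. □

### 4.2 Layout on the line

Let $(A,b,u)$ be a system, let $k\ge2$, and let $E$ be the set of rows. Place hubs at $1,3,\dots,2k-1$. For each $1\le i<k$ and each column $j$, add an arc from hub $2i-1$ to hub $2i+1$, located at $2i$, with type $A_j$ and capacity $u$. Attach to the first hub $\|b\|_1$ signed unit vectors summing to $b$, located at $0$. Attach their negatives to the last hub, located at $2k$.

If the columns of $A$ have at most $s$ nonzero entries, then $\Delta\le\max\{2,s\}$.

**LEMMA 4.2.** *If the system has a solution, then $OPT\le1$. Any $k$-clustering with radius less than $k$ and violation $\lambda$ yields, by counting, a real vector $x$ with*
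$$\|x\|_\infty\le(k-1)u,\qquad\|Ax-b\|_\infty\le\lambda k/M .$$

PROOF. A solution gives a flow, by putting $x_j$ on every arc of column $j$.

For the second claim, let $U$ be the union of the clusters containing a point located at $0$. Since the radius is less than $k$, $U$ has no point located at $2k$. Among the points on the arcs of column $j$, let $U$ contain $n_j^+$ of type $A_j$ and $n_j^-$ of type $-A_j$. Set $x_j=(n_j^--n_j^+)/(2M)$. Both counts lie in $[0,2M(k-1)u]$, which bounds $x_j$. Finally, $\chi(U)=2M(b-Ax)$, and $\|\chi(U)\|_\infty\le2\lambda k$ by Lemma 4.1. □

### 4.3 Layout in the plane

The previous layout spends two colors per equation. In the plane, six colors suffice for all equations. Suppose that $A$ has entries in $\{0,1\}$, and let $G\ge1$ be an integer. Take $E=\{1,2,3\}$ and
$$a=(1,-1,0),\qquad a'=(0,1,-1),\qquad a+a'=(1,0,-1).$$

Consider the grid with nodes $(j,l)$ located at $(2Gj,2Gl)$, for $1\le j\le N$ and levels $0\le l\le2m+1$. Direct its edges rightwards and upwards.

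- Horizontal edges have capacity $Nu+\|b\|_\infty$. Their type is $a$ on levels $0$ and $2m+1$, and $a'$ on the other levels.
- The vertical edge leaving $(j,l)$ has capacity $u$. Its type is $a+a'$ if $l=2e-1$ and $A_{ej}=1$, and $a$ otherwise.
- For each row $e$, node $(1,2e-1)$ holds $|b_e|$ supplies of type $\operatorname{sign}(b_e)a'$, and node $(1,2e)$ holds their negatives.

Replace each grid edge by a path of $G$ arcs of length 2 with the same type and capacity, each located at its midpoint. The network has $k=O(GmN)$ hubs. By Lemma 4.1(3), the instance has two ternary attributes, and all six target proportions are $1/3$.

**LEMMA 4.3.** *If the system has a solution with $\sum_jx_j=0$, then $OPT\le1$. If some $k$-clustering has radius less than $G/2$ and violation $\lambda$, then there is a real vector $x$ with*
$$\|x\|_\infty\le Gu,\qquad\|Ax-b\|_\infty\le2\lambda k/M .$$

PROOF. Given the solution, send $x_j$ up the whole of column $j$. This contributes $-x_ja$ at the bottom node and $x_ja$ at the top node. It contributes $-A_{ej}x_ja'$ at $(j,2e-1)$ and $A_{ej}x_ja'$ at $(j,2e)$. On each level, these contributions and the supplies are multiples of the horizontal type, and they sum to zero. Sending their partial sums along the level respects the capacities and completes a flow.

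Conversely, give each cluster to a grid node nearest to its center, and let $U_v$ be the union of the clusters given to $v$. A point on a grid edge is within distance $G$ of an endpoint, and at distance at least $2G$ from all grid nodes other than the two endpoints. As the radius is less than $G/2$, its cluster goes to an endpoint. Likewise, the points located at $v$ belong to $U_v$.

The arc points on a grid edge $f$ from $v$ to $w$ have total charge zero. Hence those in $U_w$ have charge $2Mx_fa_f$ and those in $U_v$ have charge $-2Mx_fa_f$, for some real $|x_f|\le Gu_f$. The imbalance of these numbers at a grid node $v$ is $\iota_v=\chi(U_v)/(2M)$. Lemma 4.1 gives
$$\sum_v\|\iota_v\|_\infty\le\lambda k/M.\tag{1}$$

Write $x_{j,l}$ for the number on the vertical edge leaving $(j,l)$, and set $x_j=x_{j,0}$. For $1\le l\le2m$, the first coordinate of $\iota_{(j,l)}$ is $x_{j,l-1}-x_{j,l}$. So (1) implies $\sum_j|x_j-x_{j,2e-1}|\le\lambda k/M$ for each row $e$.

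The third coordinates of the imbalances on level $2e-1$ sum to $\sum_jA_{ej}x_{j,2e-1}-b_e$, because the horizontal terms cancel. By (1), this sum is at most $\lambda k/M$ in absolute value. Adding the two estimates proves the claim. □

## 5 MAPREDUCE BOUNDS

### 5.1 Attaining ratio $k+\varepsilon$

Ratio close to $k$ needs no linear program, because optimal clusters that compete for points can be merged.

Let $T\subseteq S$, and let $\pi:S\to T$ fix every point of $T$ and satisfy $\operatorname{dist}(x,\pi(x))\le\theta\cdot OPT$ for all $x$. Consider a set $C\subseteq T$ with $|C|\le k$, and a distance $R$ between points of $T$, possibly zero. Form the graph on $T$ that joins each point of $C$ to all points within distance $R$. Call $(C,R)$ *admissible* if every connected component $K$ meets $C$ and has $\pi^{-1}(K)$ fair.

**LEMMA 5.1.** *If $OPT$ is finite, some admissible pair has $R\le(1+2\theta)OPT$. Every admissible pair yields a fair $k$-clustering of radius at most $kR+\theta\cdot OPT$.*

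PROOF. Let $C^*$ and $\phi^*$ be the centers and the assignment of an optimal clustering. Take $C=\pi(C^*)$ and $R=\max_x\operatorname{dist}(\pi(x),\pi(\phi^*(x)))\le(1+2\theta)OPT$. Every component meets $C$, and $\pi$ maps each optimal cluster into one component. So every $\pi^{-1}(K)$ is a union of optimal clusters, and is fair.

Now take any admissible pair. There are at most $k$ components. Every edge has an endpoint in $C$, so a simple path has at most $2k$ edges. A spanning tree of a component $K$ therefore has a vertex within $k$ edges of all the others. Use it as the center of $\pi^{-1}(K)$. □

**THEOREM 5.2.** *For fixed $k$, $D$, $\varepsilon>0$ and $\gamma>0$, inputs of doubling dimension $D$ admit a $(k+\varepsilon,0)$-algorithm with $O(1)$ rounds and local memory $O(n^\gamma)$, regardless of the number of colors.*

PROOF. We use the following fact from [6, Lemmas 3.1, 4.1, 4.2 and Appendix C]. For every $X\subseteq S$ and $\theta'\in(0,1)$, farthest-first traversal finds at most $k(12/\theta')^D$ points of $X$ such that all of $X$ is within $\theta'\cdot OPT$ of them.

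Apply this along a tree of machines with fan-in $\Theta(n^\gamma)$ and constant depth. The errors add over the levels. A small constant $\theta'$ thus gives a set $T$ of constant size with $\theta=\varepsilon/(2k+1)$. Broadcast $T$, and let $\pi$ map each point to a nearest point of $T$.

By sorting, compute $|\pi^{-1}(t)|$ and $|\pi^{-1}(t)\cap S_\ell|$ for all $t$ and $\ell$. For each color, record which of the $2^{|T|}$ subsets of $T$ have a preimage meeting the bounds of that color. Intersect these constant-size tables over all colors. One machine can now find an admissible pair with least $R$ and broadcast the resulting clustering of $T$. By Lemma 5.1, the ratio is at most $k(1+2\theta)+\theta=k+\varepsilon$. □

### 5.2 No ratio below $k$

A better ratio would let us send identifiers along long paths, through Lemma 4.2.

**THEOREM 5.3.** *Fix $k\ge2$, $\rho<k$, $\lambda\ge0$ and $\gamma<1$. Under the cycle conjecture, no $(\rho,\lambda)$-algorithm uses $o(\log n)$ rounds and local memory $O(n^\gamma)$, even on the line with $\Delta=2$.*

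PROOF. Suppose that such an algorithm exists, and take an instance of the cycle problem on $\nu$ vertices. Create a node for each ordered pair $(v,w)$ of adjacent vertices. Its predecessor is $(v',v)$, where $v'$ is the other neighbor of $v$. The $2\nu$ nodes form two or four directed cycles, and it suffices to count them.

Choose an integer $r\ge1$ with $(1+1/r)\gamma<1$, and run $r$ phases. In each phase:

1. Mark every current node independently with probability $\nu^{-1/(2r)}$.
2. Label every node with the identifier of the first marked node reached by following predecessors, starting from the node itself.
3. Replace the predecessor of each marked node by the label of that predecessor, and discard the unmarked nodes.

A node survives all phases with probability $\nu^{-1/2}$. So, with probability $1-o(1)$, every cycle retains $\Theta(\sqrt\nu)$ nodes, and one machine can count the cycles at the end. Let $P=\lceil\nu^{1/r}\rceil$. With probability $1-o(1)$, no phase has $P$ consecutive unmarked nodes.

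It remains to implement step 2. Treat the $O(\log\nu)$ bits of the identifiers in parallel. For bit $i$, use one unknown and one equation per node:
$$x_v=\text{bit }i\text{ of }v\quad(v\text{ marked}),\qquad x_v-x_{\operatorname{pred}(v)}=0\quad(v\text{ unmarked}).$$
With $u=1$, the $i$-th bits of the labels form a solution. Every row and column has one or two nonzero entries.

Build the instance of Section 4.2 with $M=\lceil3\lambda kP\rceil+1$. It has $\Delta=2$ and $OPT\le1$, so the algorithm returns a radius less than $k$. Lemma 4.2 gives a vector satisfying each equation up to an error less than $1/(3P)$. Summing at most $P$ equations shows that $x_v$ is within $1/3$ of the required bit, which rounding recovers.

Here $L=O(M)$, so $n=O(\nu M)=O(\nu^{1+1/r})$. Also $n=\Omega(\sqrt\nu)$, so all calls succeed with probability $1-o(1)$. Building the instances and recovering $x$ take $O(1)$ rounds of sorting and prefix sums. Altogether, we solve the cycle problem in $o(\log\nu)$ rounds with local memory $O(\sqrt\nu+\nu^{(1+1/r)\gamma})$, a contradiction. □

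### 5.3 Dependence on the number of centers

We now keep only two colors and let $k$ grow. The reduction draws the cycles in $\mathbb R^d$ and turns them into wires.

**THEOREM 5.4.** *Fix $d\ge3$, $\lambda\ge0$ and $c,\gamma>0$ with $c+\gamma d/(d-1)<1$. Under the cycle conjecture, no $(k^c,\lambda)$-algorithm uses $o(\log n)$ rounds and local memory $O(k^\gamma)$. This holds for $n=O(k^2)$ points in $\mathbb R^d$, each either red or blue, with both target proportions $1/2$.*

PROOF. *Addresses.* Take an instance of the cycle problem on $\nu$ vertices. Let $q=d-1$ and $Q=\lceil\nu^{1/q}\rceil$. Give each vertex an independent uniform address in $\{1,\dots,Q\}^q$. Subdivide each edge $vw$ into $q$ edges. The $i$-th inner vertex takes its first $i$ address coordinates from $w$ and the others from $v$. Thus the $i$-th edge runs along a line of the address grid in direction $i$.

The original edges split into three matchings. Within a matching, the $i$-th inner vertices have independent uniform addresses. By Chernoff bounds, with probability $1-o(1)$ every address is shared by at most $H=\Theta(\log\nu)$ vertices. As the graph is 2-regular, at most $QH$ edges then run along any line.

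*Drawing.* Number the vertices with address $z$ by $\sigma=1,2,\dots$, and give each the position
$$p(v)=4Hz+(2\sigma,0,\dots,0)\in(2\mathbb Z)^q .$$
Draw $v$ as the pole $\{p(v)\}\times[0,qQH]$. Give the edges along each line in direction $i$ distinct integer heights in $((i-1)QH,\,iQH]$. Draw an edge $vw$ at its height as follows, where $\mathbf 1$ is the all-ones vector. Go straight from $p(v)$ to $p(v)+\mathbf 1$, change one coordinate at a time to reach $p(w)+\mathbf 1$, and go straight to $p(w)$.

Different cycles are drawn at distance at least 1, for three reasons.

- Distinct poles are at $\ell_\infty$-distance at least 2.
- An edge stays at distance at least 1 from all poles but its own two. Its end segments are within $\ell_\infty$-distance 1 of its own poles. On its middle part, at least $q-1\ge1$ of the first $q$ coordinates are odd integers.
- Edges at different heights are at distance at least 1. Edges at the same height run along distinct parallel lines, which differ in some fixed address coordinate $z_j$. Along an edge, coordinate $j$ stays in $[4Hz_j,\,4Hz_j+2H+1]$, and these intervals are at least 1 apart.

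*The instance.* Scale the drawing by an integer $G$. Cut it into pieces of length at most 1, cutting also at all bends and junctions, and call the endpoints *sites*. Let $k$ be the number of sites. Then $k\ge\nu$ and
$$k=O(G\nu QH)=O(G\nu^{d/(d-1)}\log\nu).$$
With $M=\lfloor2\lambda k\rfloor+1$, put $M$ red and $M$ blue points at every site. Pick original vertices $s$ and $t$ independently at random. Add $M$ red points at a site on the pole of $s$, and $M$ blue points at a site on the pole of $t$. The whole set is fair, $n=O(k^2)$, and the construction takes $O(1)$ rounds.

If $s$ and $t$ lie on the same cycle, join the two special sites by a simple path of pieces. Open a center at every site, and let each site of the path except the last pass $M$ red points to the next one. This shows $OPT\le1$.

Otherwise, in a clustering of radius less than $G$, the points drawn on the cycle of $s$ form a union of clusters. Their red surplus is $M>2\lambda k$, while violation $\lambda$ allows a surplus of at most $2\lambda$ per cluster. So the algorithm must return a radius of at least $G$.

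*Parameters.* Write $\tau=d/(d-1)$, choose $c'$ with $c<c'<1-\gamma\tau$, and set $G=\lceil\nu^{\tau c'/(1-c')}\rceil$. Then $k=O(\nu^{\tau/(1-c')}\log\nu)$, so $k^c=o(G)$ and $k^\gamma\le\nu^{1-\Omega(1)}$. For large $\nu$, the returned radius tells whether $s$ and $t$ share a cycle. With two cycles, they are separated with probability $1/2$. A constant number of repetitions therefore contradicts the conjecture. □

## 6 POLYLOGARITHMIC TIME

The cycle problem can be solved in $O(\log\nu)$ rounds, so Section 5 does not exclude polylogarithmic time. To exclude it, we apply the two layouts to harder systems.

### 6.1 Hard systems

Consider a circuit with values $v_0=0$ and $v_i=1-v_{i'}v_{i''}$ for $1\le i\le g$, where $i',i''<i$ are the inputs of gate $i$ and $g\ge2$. Deciding whether $v_g=1$ is the NAND form of the circuit value problem, which is P-complete under logarithmic-space reductions [17].

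**LEMMA 6.1.** *Given such a circuit and an integer $G\ge1$, one can construct a system $(A,b,u)$ in space $O(\log g\cdot\log(gG))$ with the following properties. The matrix $A$ is a 0/1 matrix with at most three ones per column, and $m,N,u,\|b\|_1\le(gG)^{O(\log g)}$. Moreover:*

1. *If $v_g=1$, there is a solution with $\sum_jx_j=0$.*
2. *If $v_g=0$, every real $x$ with $\|x\|_\infty\le Gu$ has $\|Ax-b\|_1\ge1/(8(g+1))$.*

PROOF. *Polynomials.* Let $h=\lceil\log_2(g+1)\rceil$, and let $q$ be a prime between $8hG(g+1)$ and twice that number. Put $F=\mathbb F_q$ and $F'=F\setminus\{0,1\}$. Let $\langle j\rangle\in\{0,1\}^h$ be the binary expansion of $j$. Let $I_j$ be the multilinear polynomial over $F$ that is 1 at $\langle j\rangle$ and 0 on the rest of $\{0,1\}^h$. For $1\le i\le g+1$ and $w\in F^h$, define the curve
$$\kappa_{i,w}(t)=(1-t)\langle i'\rangle+t\langle i''\rangle+t(t-1)w,$$
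where $i'=i''=g$ for $i=g+1$. For each $t\in F'$, the map $w\mapsto\kappa_{i,w}(t)$ is a bijection of $F^h$.

Let $\mathcal P$ be the set of univariate polynomials over $F$ of degree at most $2h$. For $i\le g$, define $T_{i,w}:\mathcal P\to\mathcal P$ by
$$T_{i,w}(p)=p+\big(1-p(0)p(1)\big)\,(I_i\circ\kappa_{i,w}).$$
This map preserves $p(0)$ and $p(1)$, so it is injective.

For the analysis only, let $f_i=\sum_{j\le i}v_jI_j$ and $p^*_{i,w}=f_{i-1}\circ\kappa_{i,w}$. The gate equation gives $T_{i,w}(p^*_{i,w})=f_i\circ\kappa_{i,w}$. Also, $p^*_{g+1,w}(0)=v_g$.

*Tests.* Introduce real unknowns $y_i(z,c)$ for $1\le i\le g$, $z\in F^h$ and $c\in F$. Let $y_0(z,c)$ be the constant 1 if $c=0$, and 0 otherwise. Write
$$Y_i(\kappa,p)=\sum_{t\in F'}y_i(\kappa(t),p(t)).$$
The *tests* are the following affine forms in $y$, for $w\in F^h$ and $p\in\mathcal P$:
$$r_{i,w,p}=Y_{i-1}(\kappa_{i,w},p)-Y_i(\kappa_{i,w},T_{i,w}(p))\qquad(1\le i\le g),$$
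$$r_{g+1,w,p}=Y_g(\kappa_{g+1,w},p)\qquad(\text{only if }p(0)=0).$$

Suppose that $v_g=1$, and let $y_i(z,c)$ be the indicator of $f_i(z)=c$. Then $Y_i(\kappa,p)$ equals $q-2$ if $p=f_i\circ\kappa$, and lies in $[0,2h]$ otherwise. For $i\le g$, the test with $p=p^*_{i,w}$ vanishes. For other $p$, injectivity puts both terms in $[0,2h]$. The final tests omit $p^*_{g+1,w}$. So every test is an integer of absolute value at most $2h$.

Suppose that $v_g=0$, and let $y$ be arbitrary. Let $\Phi_i$ be the average of $y_i(z,f_i(z))$ over $z\in F^h$, so that $\Phi_0=1$. By the bijection above, the average of $r_{i,w,p^*_{i,w}}$ over $w$ is $(q-2)(\Phi_{i-1}-\Phi_i)$ for $i\le g$. For $i=g+1$ these tests are present, and their average is $(q-2)\Phi_g$. The $g+1$ averages sum to $q-2$, so
$$\max_r|r(y)|\ge\frac{q-2}{g+1}\ge\frac q{2(g+1)}.\tag{2}$$

*The system.* Set $u=2h$. For each test $r$, add an unknown $s_r$ and the equation $r(y)-s_r=0$. Move constants to the right, and keep repeated terms separate. Each equation then has at most $2q-3$ terms, with coefficients $\pm1$.

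Replace each unknown $\xi$ having $o$ occurrences by copies $\xi_1,\dots,\xi_{2o}$, linked by the equations $\xi_l+\xi_{l+1}=0$. Replace its $l$-th occurrence by $\xi_{2l-1}$ if the occurrence is $+\xi$, and by $\xi_{2l}$ if it is $-\xi$. The result is a 0/1 matrix with one to three ones per column. Rows and columns are indexed by $O(h\log q)$ bits, and the entries are computable in that space. This gives the size and space bounds.

If $v_g=1$, giving the copies alternating signs yields a solution whose entries sum to zero.

If $v_g=0$, let $\|x\|_\infty\le Gu$ and $\eta=\|Ax-b\|_1$. Read $y$ and $s$ from the first copies. Every copy is within $\eta$ of the appropriately signed first copy, so $|r(y)-s_r|\le2q\eta$ for every test. Since $|s_r|\le2hG\le q/(4(g+1))$, inequality (2) gives $\eta\ge1/(8(g+1))$. □

### 6.2 Assembling the reduction

**THEOREM 6.2.** *Fix $\delta\in(0,1)$. Unless $\mathrm P\subseteq\mathrm{polyL}$, there is no polylogarithmic-time $(\rho,n^{1-\delta})$-algorithm in either of the following cases.*

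1. *The parameters $k\ge2$ and $\rho<k$ are fixed, the points lie on the line, and $\Delta\le3$.*
2. *The number $k$ is part of the input, $\rho=2^{\log^{1-\delta}n}$, and the points lie in the Euclidean plane. Each point has one value of each of two ternary attributes, and all target proportions are $1/3$.*

PROOF. Apply Lemma 6.1 to a circuit with $g$ gates. In case (1), take $G=k$ and the layout of Section 4.2. In case (2), take $G=2^{\lceil\log_2g\rceil^c}$ with $c=\lceil1/\delta\rceil$, and the layout of Section 4.3.

In both cases $n\le Mn_0$, and neither $n_0$ nor $k$ depends on $M$. Choose
$$M=\big(17(g+1)\,m\,k\,n_0\big)^{\lceil1/\delta\rceil}.$$
For $\lambda=n^{1-\delta}\le M^{1-\delta}n_0$, we get
$$m\cdot\frac{2\lambda k}M\le\frac{2mkn_0}{M^\delta}<\frac1{8(g+1)}.$$

The optimum is always finite, and $OPT\le1$ if $v_g=1$. If $v_g=0$, compare the last inequality with Lemma 6.1(2). By Lemmas 4.2 and 4.3, every $k$-clustering with violation $\lambda$ has radius at least $k$ in case (1), and at least $G/2$ in case (2).

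In case (1), $\rho<k$ and $\log n=O(\log^2g)$. In case (2), $\log n=O(\log^{c+1}g)$. Since $(c+1)(1-\delta)\le c-\delta$, we have $\rho<G/2$ for large $g$. In both cases the returned radius determines $v_g$.

The reduction and the simulated algorithm both use space polylogarithmic in $g$. They can be composed by recomputing bits of the instance on demand. This puts the circuit value problem, and hence all of P, in polyL. □

The last theorem shows that the ratio in case (1) is optimal, and that case (2) needs overlapping colors. Its second part uses flow rounding, as in [4].

**THEOREM 6.3.** *In every metric space, the following exist in polylogarithmic time:*

1. *a $(k,0)$-algorithm for fixed $k$ and arbitrary $\Delta$;*
2. *a $(4,1)$-algorithm for $\Delta=1$ and arbitrary $k$.*

PROOF. For (1), apply Lemma 5.1 with $T=S$ and $\theta=0$. There are $n^{O(k)}$ pairs $(C,R)$. Each can be tested in parallel by connectivity and counting, and the best center of a component can be found by trying all its points.

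For (2), try all pairwise distances $R$ in parallel, including zero. Compute a maximal set $C$ with pairwise distances greater than $2R$, which is possible in NC [20]. Let $\psi(x)$ be a point of $C$ nearest to $x$, and let $s_c=|\psi^{-1}(c)|$.

Seek an assignment of radius at most $4R$ in which each $c\in C$ receives exactly $s_c$ points, of which between $\lfloor\beta_\ell s_c\rfloor$ and $\lceil\alpha_\ell s_c\rceil$ have color $\ell$. Such an assignment has violation 1. Since $\Delta=1$, this is an integral flow problem with paths $x\to(c,\ell)\to c$ and polynomially bounded capacities. It reduces in NC to bipartite perfect matching [16], which is solvable in polylogarithmic time with quasi-polynomially many processors [11]. Return the assignment for the least $R$ for which it exists and $|C|\le k$.

It remains to show that $R=OPT$ succeeds. No optimal cluster contains two points of $C$, so $|C|\le k$. For each optimal cluster $X$ and all $x,y\in X$, send a fraction $1/|X|$ of $x$ to $\psi(y)$. The distance traveled is at most $2R+2R$. Each $y\in X$ brings to $\psi(y)$ one unit of mass with the color proportions of $X$. This fractional flow meets all the bounds, so an integral flow exists. □
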